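# The price of dropping the adjoint in splitting methods for monotone inclusions of three operators

Claude

*Autonomous unpublished manuscript*

**Abstract** The splitting method of Dong and Yu solves $0\in Lx+C(x)+B(x)$, with $L$ linear and monotone, $C$ inverse strongly monotone and $B$ maximal monotone, without using the adjoint of $L$. We determine what giving up the adjoint can cost. We count the oracle calls of deterministic methods in an infinite-dimensional Hilbert space, allowing backward steps with arbitrary strongly monotone linear kernels. Suppose that the inclusion is strongly monotone and well conditioned apart from $r$ singular values of $L$, which may be arbitrarily large. Then halving the distance to the solution takes $\Theta(r)$ calls with the adjoint and $\Theta(r^2)$ calls without it. The quadratic lower bound holds even if products with $L$ are free, and a new adjoint-free method attains it. That method never loses more than a factor $O(\ln\ln\|L\|)$, so the hard examples necessarily have a very large norm. For $r=1$ and a residual criterion, the doubly logarithmic factor is unavoidable.

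**Keywords** Monotone inclusions · Splitting method · Adjoint operator · Oracle complexity · Lower bound

**Mathematics Subject Classification** 47H05 · 65K15 · 68Q25

## 1 Introduction

Throughout, $\mathcal H$ is an infinite-dimensional real Hilbert space. The problem studied in this article is
$$0\in Lx+C(x)+B(x),\tag{1}$$
where $L$ is bounded, linear and monotone, $C$ is inverse strongly monotone, and $B$ is maximal monotone.

One scheme for (1) is due to Latafat and Patrinos [1]. It takes the forward-backward step
$$y^k=(J+B)^{-1}\big(Jx^k-Lx^k-C(x^k)\big),\tag{2}$$
where the kernel $J$ is linear and strongly monotone but need not be self-adjoint. It then moves along $-S^{-1}(J+L^*)(x^k-y^k)$ for a metric $S$.

Another scheme is due to Dong and Yu [2]. It keeps (2), lets the kernel vary, and sets
$$x^{k+1}=P^S_{\mathcal X_k}\big[x^k-\gamma_kS^{-1}(J_k-L)(x^k-y^k)\big],\tag{3}$$
where $\mathcal X_k$ is a closed convex set containing the solutions. The adjoint $L^*$ has disappeared. Dong and Yu leave open how $J$ and $S$ should be chosen to make the method fast. Related schemes can be found in [3, 4].

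A kernel is most useful when the problem is badly conditioned in only a few directions. Suppose that $L$ has $r$ large singular values and that everything else is well conditioned. For linear equations, conjugate gradients on the normal equations then need $O(r)$ steps, however large those singular values are [5]. For composite bilinear games, Karmarkar, O'Carroll and Sidford [6] detect the large directions during the run and move them into the backward step. Both techniques use the adjoint. Known obstructions to adjoint-free computation [7–9] do not decide whether it is needed here; see Sect. 6.

We show that it is needed, and by how much. The following statements concern deterministic methods and the class $\mathcal P_r$ of strongly monotone problems with $r$ large singular values, defined in Sect. 2.

(i) Without the adjoint, halving the distance to the solution requires $\Omega(r^2)$ backward steps, whatever kernels are used and however many products with $L$ are taken (Theorem 5.1). With the adjoint, $O(r)$ calls in total suffice.

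(ii) A new adjoint-free method needs $O(r\min\{r,\ln\ln(16+\|L\|)\})$ calls (Theorem 4.1). Hence the order $r^2$ is exact.

(iii) If a small residual is required, no adjoint-free bound independent of $\|L\|$ exists, even for $r=1$. Under $\|L\|\le H$ the complexity is then $\Theta(\ln\ln H)$, against $O(1)$ with the adjoint (Theorem 5.2).

Sect. 2 fixes the model and treats methods that use the adjoint. Sect. 3 states the new method and Sect. 4 analyzes it. The lower bounds, which are the main results, are proved in Sect. 5. Sect. 6 compares them with earlier work, and Sect. 7 lists what remains open.

## 2 Preliminaries

We write $J^+=(J+J^*)/2$, denote by $P_U$ the orthogonal projector onto a subspace $U$, and identify operators with their graphs. Two pairs $(y,b)$ and $(y',b')$ are *monotonically related* if $\langle y-y',b-b'\rangle\ge0$.

**Definition 2.1** Let $r\ge1$ be an integer and let $\sigma,c,\mu>0$. The class $\mathcal P_r(\sigma,c,\mu)$ consists of the problems (1) such that

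- $\|(I-\Pi)L\|\le\sigma$ for some orthogonal projector $\Pi$ of rank at most $r$;
- $\langle x-y,C(x)-C(y)\rangle\ge c\|C(x)-C(y)\|^2$ for all $x,y$;
- $L-\mu_LI$ and $B-\mu_BI$ are monotone for some $\mu_L,\mu_B\ge0$ with $\mu_L+\mu_B=\mu$.

We put $\chi:=1+(\sigma+1/c)/\mu$ and $\mathcal P_r:=\mathcal P_r(1,1,1/4)$. The unique solution is denoted by $x^*$.

For a matrix, the first condition says that at most $r$ singular values exceed $\sigma$. It does not restrict $\|L\|$.

**Definition 2.2** A *method* obtains information on the problem through the following *calls*:

- a product $x\mapsto Lx$;
- an adjoint product $x\mapsto L^*x$;
- an evaluation $x\mapsto C(x)$;
- a backward step $(J,z)\mapsto(J+B)^{-1}(z)$, where $J$ is any bounded, linear, strongly monotone operator.

Each call, its arguments, and the final output $\hat x$ are arbitrary deterministic functions of the class parameters and the earlier answers. The method is *adjoint-free* if it takes no adjoint products.

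A backward step with answer $y$ also yields $b:=z-Jy\in B(y)$, and we say that it *returns* $(y,b)$. Errors are measured relative to the starting point $0$.

We use two classical facts; see [10–12].

**Lemma 2.1** *(i) Every monotone set extends to a maximal monotone operator. A monotone $B$ is maximal if and only if $I+B$ is onto. In that case $(J+B)^{-1}$ is single-valued and everywhere defined for every bounded, linear, strongly monotone $J$.*

*(ii) (Kirszbraun) A Lipschitz map from a subset of a Hilbert space into that space extends to the whole space with the same constant.*

In the proofs of upper bounds we divide (1) by $4\sigma$, which changes neither $\chi$ nor $\|L\|/\sigma$. Thus we assume there that $\sigma=1/4$, and we set $\Lambda:=10^5+2/c$.

**Definition 2.3** Given $x$, let $e(y,b):=\Lambda(y-x)+Ly+C(x)+b$. Let $b^*:=-Lx^*-C(x^*)$. The pair $(y,b)$ is *certified at $x$* if
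$$\|e(y,b)\|\le\tfrac\Lambda4\|y-x\|,\qquad \langle y-x^*,b-b^*\rangle\ge\mu_B\|y-x^*\|^2-\|y-x\|^2.\tag{4}$$

The second inequality is automatic if $b\in B(y)$. The next lemma is the usual estimate for the extragradient step of Solodov and Svaiter [13].

**Lemma 2.2** *Let $x^0=0$, let $(y^k,b^k)$ be certified at $x^k$, and let*
$$x^{k+1}=x^k-\Lambda^{-1}\big(Ly^k+C(x^k)+b^k\big).\tag{5}$$
*For $0<\epsilon\le1/2$, we have $\|x^k-x^*\|\le\epsilon\|x^*\|$ after $O(\chi\ln(1/\epsilon))$ steps. Moreover, $\|Ly^k+C(y^k)+b^k\|\le3\Lambda\|x^k-x^*\|$.*

*Proof* Drop the index, write $x^+=x^{k+1}$, and put $g=Ly+C(x)+b$. As in [2, Lemma 4.1], Young's inequality gives $\langle C(x)-C(x^*),y-x^*\rangle\ge-\frac1{4c}\|y-x\|^2$. Hence
$$\langle g,y-x^*\rangle\ge\mu\|y-x^*\|^2-\big(1+\tfrac1{4c}\big)\|y-x\|^2.$$
Since $x^+-y=-e(y,b)/\Lambda$, we obtain
$$\begin{aligned}\|x^+-x^*\|^2&=\|x-x^*\|^2-\|x-y\|^2+\|x^+-y\|^2-\tfrac2\Lambda\langle g,y-x^*\rangle\\&\le\|x-x^*\|^2-\tfrac12\|x-y\|^2-\tfrac{2\mu}\Lambda\|y-x^*\|^2.\end{aligned}$$
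By the Cauchy–Schwarz inequality, the decrease is at least $(2+\frac\Lambda{2\mu})^{-1}\|x-x^*\|^2$. This proves the first claim. The second follows from $\|x-y\|\le\sqrt2\|x-x^*\|$, $\|g\|\le\frac54\Lambda\|x-y\|$ and $\|C(y)-C(x)\|\le\frac\Lambda2\|x-y\|$. □

We close this section with the benchmark. Its upper bound adapts the detection idea of [6], and its lower bound is the classical chain argument [14].

**Proposition 2.1** *With the adjoint, $O(r+\chi\ln(1/\epsilon))$ calls give $\|\hat x-x^*\|\le\epsilon\|x^*\|$ on $\mathcal P_r(\sigma,c,\mu)$, for $0<\epsilon\le1/2$. On $\mathcal P_r$ with $\epsilon=1/2$, at least $\lfloor r/2\rfloor$ calls are necessary.*

*Proof* Keep a finite-dimensional subspace $U$, initially $\{0\}$, on which $L^*$ is known. Then $P_UL$ is known. Call $d$ a *witness* if $\|(I-P_U)Ld\|>\|d\|/4$.

If some $d$ satisfies $\langle d,P_ULd\rangle<-\|d\|^2/4$, it is a witness, because $L$ is monotone. Otherwise $J=\Lambda I+P_UL$ is strongly monotone, and (2) returns a pair with $e(y,b)=(I-P_U)L(y-x)$. Either this pair is certified and we apply (5), or $y-x$ is a witness.

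Given a witness, normalize $(I-P_U)Ld$ to a unit vector $q$ and add $q$ and $LL^*q$ to $U$. This costs $O(1)$ calls. The successive vectors $q$ are orthonormal, and the vectors $L^*q$ are mutually orthogonal with norms above $1/4$. So the span of the vectors $q$ meets $\ker\Pi$ trivially, and there are at most $r$ of them. Lemma 2.2 gives the upper bound.

For the lower bound, let $n=2\lfloor r/2\rfloor\ge2$. For orthonormal $f_1,\dots,f_n$, put $Nf_i=f_{i+1}-f_{i-1}$, where $f_0=f_{n+1}=0$, and let $N$ vanish on their orthogonal complement. Take $L=I+hN$, $C\equiv hf_1$ and $B=0$. The operator $N$ is skew and invertible on the span of the $f_i$, and it maps $p=f_2+f_4+\dots+f_n$ to $-f_1$. Thus $x^*\to p$ as $h\to\infty$, uniformly in the choice of the $f_i$.

Fix $f_1$, and choose $f_{t+1}$ at the $t$-th call, orthogonal to all vector arguments so far. This determines the answer to that call. If fewer than $n/2$ calls are made, the $f_i$ with $i>n/2$ can be chosen orthogonal to $\hat x$ as well. Then $\|\hat x-p\|^2\ge\|p\|^2/2$, and the method fails for large $h$. □

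## 3 Method

Put $K:=I+L$. The method keeps a finite-dimensional subspace $V$ on which $L$ is known, together with $W:=KV$. Note that $\dim W=\dim V$. We call $V$ *balanced* if
$$\|(I-P_V)p\|\le\tfrac12\|p\|\qquad\text{for all }p\in W.$$
Equal dimensions give $\|(I-P_W)P_V\|=\|(I-P_V)P_W\|$. So for balanced $V$,
$$|\langle v,w\rangle|\le\tfrac12\|v\|\|w\|\qquad(v\in V,\ w\in W^\perp).\tag{6}$$
Then $\mathcal H=V\oplus W^\perp$, a decomposition familiar from nested Krylov methods [15]. Let $Q$ and $R$ be the corresponding projectors onto $V$ and $W^\perp$. By (6), $\|R\|\le2$.

For $\lambda\ge0$ define the kernel
$$J_\lambda:=(\Lambda-1)I+KQ+\lambda R^*R.$$
It is determined by the restriction of $L$ to $V$. It is strongly monotone, since $Rx\perp KQx$ gives
$$|x|_\lambda^2:=\langle x,J_\lambda x\rangle=(\Lambda-1)\|x\|^2+\langle Qx,KQx\rangle+\lambda\|Rx\|^2.\tag{7}$$
Finally, a vector $w\in W^\perp$ is *regular* if $\|(I-P_W)Kw\|\le8\|w\|$.

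**Algorithm 3.1**

**Step 0.** Set $x^0:=0$, $V:=\{0\}$, $k:=0$.

**Step 1** (Balancing). While some $p\in W$ has $\|(I-P_V)p\|>\|p\|/2$, add $p$ to $V$ and update $W$. Then set $x:=x^k$ and $n:=\dim V$.

**Step 2** (Forward-backward step). Let the backward step $(J_0,\ J_0x-Lx-C(x))$ return $(y_1,b_1)$. If $y_1=x$, stop, since $x=x^*$. Otherwise set $\delta:=\|y_1-x\|$, $w_1:=R(y_1-x)$ and $i:=1$.

**Step 3** (Correction). If $\|Kw_i\|\le\delta$, set $(y^k,b^k):=(y_i,b_i)$ and go to Step 5. Otherwise, if $i=n+3$, go to Step 4. Otherwise put $\lambda_i:=400\cdot2^{2^i}$ and let the backward step
$$(J_{\lambda_i},\ J_{\lambda_i}y_i+b_i-Kw_i)$$
return $(y_{i+1},b_{i+1})$. Set $w_{i+1}:=R(y_{i+1}-y_i)$, increase $i$ by one, and repeat Step 3.

**Step 4** (Averaging). Choose a basis $v_1,\dots,v_n$ of $V$ that is orthonormal for $\langle\cdot,K^+\cdot\rangle$. Let $p_1,\dots,p_n\in W$ be biorthogonal to it. Put $\omega:=\|w_i\|$ and $\lambda:=144n$. For $1\le j\le n$ and $s=\pm1$, let the backward step
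$$(J_\lambda,\ J_\lambda y_i+b_i-Kw_i+10s\omega p_j)$$
return $(y_{js},b_{js})$, and set $w_{js}:=R(y_{js}-y_i)$. Choose convex weights $\pi_{js}$ such that
$$\bar t:=\sum\pi_{js}(10s\omega p_j+Kw_{js})\ \perp\ V,\tag{8}$$
and set $(y^k,b^k):=\sum\pi_{js}(y_{js},b_{js})$.

**Step 5** (Descent step). Compute $x^{k+1}$ by (5), increase $k$ by one, and go to Step 1.

**Interruption rule.** Test every $w_i$ and $w_{js}$ for regularity as soon as it is computed. If it is not regular, add it to $V$ and return to Step 1 with the same $k$.

*Remark 3.1* No adjoint product occurs, and $C$ is evaluated once per descent step, as in [2]. If Step 3 ends at $i=1$, the descent direction is $-(J_0-L)(x^k-y^k)$, which is the direction in (3) with $S=I$.

*Remark 3.2* As in [1, 2], a backward step with a general kernel is treated as one operation. It may be much more expensive than an ordinary resolvent. Our upper bounds concern calls in exact arithmetic, not running time.

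## 4 Convergence properties

We first bound the growth of $V$ independently of $\|L\|$.

**Lemma 4.1** *Over the whole run, Step 1 adds at most $16r$ vectors and there are at most $9r$ interruptions. In particular, $n\le25r$.*

*Proof* Monotonicity of $L$ gives $\|Kv\|\ge\max\{\|v\|,\|Lv\|\}$. Also, every orthonormal family $(q)$ satisfies $\sum\|\Pi q\|^2\le r$.

Suppose that Step 1 adds the unit vector $p=Kv$. Normalize $(I-P_V)p$ to a unit vector $q$. Then
$$\tfrac12<\langle q,p\rangle=\langle q,Lv\rangle\le\|\Pi q\|\|Lv\|+\tfrac14\|v\|\le\|\Pi q\|+\tfrac14.$$
These vectors $q$ are orthonormal, so there are at most $16r$ of them.

Suppose next that a unit vector $w\in W^\perp$ causes an interruption, so that $\nu:=\|(I-P_W)Kw\|>8$. Put $q=(I-P_W)Kw/\nu$. Then $q=Kz$ with $z=(w-v)/\nu$ for some $v\in V$. By (6) and $\|v\|\le1+\nu\|z\|$,
$$\|z\|^2\le\langle z,q\rangle\le\frac{1+\|v\|/2}{\nu}<\frac3{16}+\frac{\|z\|}2.$$
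Thus $\|z\|<3/4$. It follows that $\|(I-\Pi)q\|\le\frac54\|z\|<\frac{15}{16}$, so $\|\Pi q\|^2>1/9$. Each such $q$ is orthogonal to the old $W$ and lies in the new one. Hence these vectors are orthonormal, and there are at most $9r$ of them. □

**Lemma 4.2** *In a pass through Steps 2–4 that is not interrupted,*
$$\|w_i\|\le2^{3-i-2^{i-1}}\delta,\tag{9}$$
*the weights in (8) exist, and $(y^k,b^k)$ is certified at $x^k$. In an interrupted pass, (9) holds up to the interruption.*

*Proof* Let $w$ be regular and $v\in V$. Then $\langle w,Kv\rangle=0$ and $\langle w,Kw\rangle\le8\|w\|^2$. The Cauchy–Schwarz inequality for $K^+$ gives
$$|\langle Kw,v\rangle|=2|\langle w,K^+v\rangle|\le\sqrt{32}\,\|w\|\langle v,Kv\rangle^{1/2}.\tag{10}$$
Since also $|\langle Kw,Rd\rangle|\le8\|w\|\|Rd\|$, it follows from (7) that
$$|\langle Kw,d\rangle|\le10\|w\|\,|d|_\lambda\qquad(d\in\mathcal H,\ \lambda\ge1).\tag{11}$$

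Now let a backward step $(J_\lambda,\ J_\lambda y_i+b_i-Kw_i+p)$ return $(y_i+d,b')$. Then $b'-b_i=p-Kw_i-J_\lambda d$. Monotonicity of $B$ and the identity $\Lambda I+L-J_\lambda=(K-\lambda R^*)R$ yield
$$|d|_\lambda^2\le\langle p-Kw_i,d\rangle,\qquad e(y_i+d,b')=\ell_i+p+(K-\lambda R^*)Rd,\tag{12}$$
where $\ell_i:=e(y_i,b_i)-Kw_i$.

*Steps 2 and 3.* We have $\ell_1=0$ and $\|w_1\|\le2\delta$. By (11) and (12) with $p=0$,
$$|y_{i+1}-y_i|_{\lambda_i}\le10\|w_i\|.$$
Hence $\|w_{i+1}\|\le10\lambda_i^{-1/2}\|w_i\|$, which proves (9) by induction. Next, $\ell_{i+1}=\ell_i-\lambda_iR^*w_{i+1}$ and
$$\lambda_i\|w_{i+1}\|\le10\lambda_i^{1/2}\|w_i\|\le1600\cdot2^{-i}\delta.$$
Moreover, $\|y_{i+1}-y_i\|\le\|w_i\|/30$ and $\sum_i\|w_i\|\le4\delta$. Therefore
$$\|\ell_i\|\le3200\,\delta,\qquad\|y_i-y_1\|\le\delta/4.\tag{13}$$
If Step 3 ends with $\|Kw_i\|\le\delta$, then $\|e(y_i,b_i)\|\le3201\delta$ and $\|y_i-x\|\ge\delta/2$. So the pair is certified.

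*Step 4.* If $n=0$, regularity and (9) give $\|Kw_3\|\le\delta$, so Step 4 is not reached. Thus $n\ge1$, and (9) with $i=n+3$ gives $\sqrt n\,\omega\le\delta/256$. Also $\omega>0$.

We have $|\langle p_j,d\rangle|=|\langle p_j,Qd\rangle|\le|d|_\lambda$. So (11) and (12) give
$$|y_{js}-y_i|_\lambda\le20\omega,\qquad\|w_{js}\|\le\frac{5\omega}{3\sqrt n}.$$
Consider the $2n$ vectors $(\langle10s\omega p_j+Kw_{js},v_l\rangle)_{l\le n}$ in $\mathbb R^n$. By (10), the one indexed by $(j,s)$ is at distance less than $10\omega/\sqrt n$ from $10s\omega$ times the $j$-th coordinate vector. Every unit vector of $\mathbb R^n$ has a coordinate of modulus at least $1/\sqrt n$, so it has a negative inner product with one of these $2n$ vectors. Their convex hull therefore contains $0$, which gives the weights.

Since $\bar t\perp V$ and $V$ is balanced, $\|P_W\bar t\|\le\|\bar t\|/2$. By regularity,
$$\|\bar t\|\le2\|(I-P_W)\bar t\|\le16\max\|w_{js}\|\le27\omega.$$
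Also $\lambda\|R^*w_{js}\|\le480\sqrt n\,\omega$. As $e$ is affine, (12) and (13) give $\|e(y^k,b^k)\|\le3202\delta$. Furthermore $\|y^k-y_i\|\le\omega/15$, so $\|y^k-x\|\ge\delta/2$. This proves the first inequality in (4).

The second follows from the transportation formula of [16]. If $(d,b')$ is the difference of two of the pairs $(y_{js},b_{js})$, then $\langle d,b'\rangle\le20\omega|d|_\lambda-|d|_\lambda^2\le100\omega^2$. Hence
$$\varepsilon:=\sum\pi_{js}\langle y_{js}-y^k,b_{js}-b^k\rangle\le50\omega^2\le\|y^k-x\|^2.$$
Finally,
$$\langle y^k-x^*,b^k-b^*\rangle=\sum\pi_{js}\langle y_{js}-x^*,b_{js}-b^*\rangle-\varepsilon\ge\mu_B\|y^k-x^*\|^2-\varepsilon.\qquad\square$$

**Theorem 4.1** *Let $0<\epsilon\le1/2$. On $\mathcal P_r(\sigma,c,\mu)$, Algorithm 3.1 finds $\hat x$ with $\|\hat x-x^*\|\le\epsilon\|x^*\|$ after*
$$O\Big(\big(r+\chi\ln(1/\epsilon)\big)\cdot\min\big\{r,\ \ln\ln(16+\|L\|/\sigma)\big\}\Big)$$
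*calls, none of which is an adjoint product. Only $O(\chi\ln(1/\epsilon))$ of them are evaluations of $C$.*

*Proof* By Lemmas 2.2, 4.1 and 4.2, there are $O(r+\chi\ln(1/\epsilon))$ passes, and balancing costs $O(r)$ products in total. A pass takes at most $3n+3=O(r)$ backward steps, each followed by one product.

By (9), the test $\|Kw_i\|\le\delta$ succeeds once $2^{i-1}\ge2+\log_2(1+\|L\|)$. Step 4 is reached only if $n+3$ is below the first such index. So a pass also takes $O(\ln\ln(16+\|L\|/\sigma))$ calls. □

*Remark 4.1* One may delete Step 4 and the test $i=n+3$. The bound then holds with the second term of the minimum, and always $b^k\in B(y^k)$. In this variant Lemma 2.2 also bounds the residual at $y^k$.

## 5 Lower bounds

**Theorem 5.1** *For every integer $m\ge1$ there is a number $H_m\le\exp\exp(O(m^2))$ with the following property. Consider an adjoint-free method that stops after at most $m^2$ backward steps, and finitely many other calls, on every problem of $\mathcal P_{3m+1}$ with $\|L\|\le H_m$. Then on one of these problems*
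$$\|\hat x-x^*\|>0.99\,\|x^*\|.$$
*This problem has $C=0$ and $\operatorname{rank}(L-I)\le3m+1$.*

We construct $L$ and $B$ while the method runs, in $m$ stages of $m$ backward steps. During a stage, the residuals of all informative answers are kept in an affine hyperplane that misses the origin. The method cannot then cancel them by averaging, as Step 4 does. Each step may use up one of $m+1$ large directions of $L$. At the end of the stage, a change in a single unexplored column of $L$ makes all of these directions available again.

### 5.1 The adversary

Put $\eta:=1/(2m)$ and fix $h\ge1$. The adversary holds a finite-dimensional subspace $E\subset\mathcal H$, a finite monotone set $\mathcal G\subset E\times E$, and linear maps $L_E,T,M:E\to E$. The map $T$ is invertible, and
$$\langle x,L_Ex\rangle=\langle Tx,MTx\rangle\qquad(x\in E).\tag{14}$$
Initially $E=E_0$ has dimension $m+1$, $\mathcal G=\emptyset$, $T=hI$, $M=I$ and $L_E=h^2I$.

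The adversary also keeps a finite list of *used* vectors. A unit vector is *fresh* if it is orthogonal to $E$ and to all used vectors. The space $E$ grows only by fresh vectors. The three maps are then extended and keep their old values.

A *completion* of the current state is a problem with $C=0$,
$$L=L_EP_E+(I-P_E),\qquad B(y)=\begin{cases}B_E(y)+E^\perp,&y\in E,\\ \emptyset,&y\notin E,\end{cases}$$
where $B_E\supset\mathcal G$ is maximal monotone on $E$. This $B$ is maximal monotone by Lemma 2.1.

A product at $x$ is answered by $L_EP_Ex+(I-P_E)x$, and $x$ is declared used. A backward step $(J,z)$ will be answered, possibly after enlarging $E$ and $\mathcal G$, by a point $y$ with $(y,P_E(z-Jy))\in\mathcal G$. Then $z-Jy$ is declared used. The projection onto $E$ of a used vector never changes afterwards. Hence **every answer is correct for every completion of every later state**.

The *image* $(\xi,\beta)$ and the *scaled residual* $\rho$ of a pair $(y,b)\in E\times E$ are defined by
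$$\xi=Ty,\qquad\rho=(T^{-1})^*(L_Ey+b),\qquad\beta=\rho-M\xi.$$
The map $(y,b)\mapsto(\xi,\beta)$ is a linear bijection, and (14) gives $\langle\xi,\beta\rangle=\langle y,b\rangle$.

There are two ways to adjoin a fresh vector $f$.

**Type I**, with parameters $\kappa\in(0,1]$ and $g\in E_0$, $\|g\|\le\eta$. Set
$$Tf=f/\kappa,\qquad Mf=\kappa^2f+\kappa g,\qquad L_Ef=f+T^*g.$$
When $x$ is replaced by $x+\alpha f$, both sides of (14) increase by $\alpha^2+\alpha\langle Tx,g\rangle$. So (14) persists. The images of old pairs do not change.

**Type II**, with a parameter $\Delta'$ in the old $E$. Set
$$Tf=h(f-\Delta'),\qquad Mf=f.$$
Define $L_Ef$ by $\langle f,L_Ef\rangle=\langle Tf,MTf\rangle$ and by $\langle x,L_Ef\rangle=2\langle Tx,M^+Tf\rangle$ for $x$ in the old $E$. Again (14) persists. Since $T^{-1}f=f/h+T^{-1}\Delta'$, the image of an old pair changes according to
$$\xi\mapsto\xi,\qquad\beta\mapsto\beta+\langle\Delta',\rho\rangle f.\tag{15}$$

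The adversary will respect the following budget. At most $m^2$ extensions of type I have $g\ne0$. At most $m$ extensions are of type II, and each of them has $\|T^{-1}\Delta'\|\le1/(10m)$.

**Lemma 5.1** *Within this budget, $\|I+M\|\le5/2$ and $\|I-M\|\le3/2$. If $j$ extensions are of type II, every completion satisfies $\langle x,Lx\rangle\ge\|x\|^2/4$ and $\operatorname{rank}(L-I)\le\dim E_0+2j$. In particular, it belongs to $\mathcal P_{\dim E_0+2j}$.*

*Proof* Let $D$ multiply each vector of type I by its $\kappa^2$, and fix $E_0$ and the vectors of type II. Let $X$ send each vector of type I to its $g$, and vanish on $E_0$ and on the vectors of type II. Then $\|X\|\le m\eta=1/2$ and $M=D^{1/2}(I+X)D^{1/2}$. The bounds on $M$ follow. With $A:=D^{1/2}T$, we also get
$$\langle x,L_Ex\rangle=\langle Ax,(I+X)Ax\rangle\ge\tfrac12\|Ax\|^2.\tag{16}$$
The map $A^{-1}$ is a diagonal contraction plus the $j$ columns $T^{-1}\Delta'$. So $\|A^{-1}\|\le1.1$, and $L$ is $\frac14$-strongly monotone.

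The operator $L-I$ vanishes on $E^\perp$ and maps $E_0$ into itself. It sends a vector of type I to the corresponding $T^*g$, which is orthogonal to all vectors of type I. These images therefore lie in the span of $E_0$ and the $j$ vectors of type II. The vectors of type II contribute at most $j$ further dimensions. If $\Pi$ projects onto the range of $L-I$, then $(I-\Pi)L=I-\Pi$. □

The adversary also keeps a *base pair*, with image $(\xi^\circ,\beta^\circ)$. Its scaled residual is always a fixed unit vector $e_0\in E_0$. Initially $(\xi^\circ,\beta^\circ)=(0,e_0)$. We describe all pairs by Minty's coordinates centered at the base:
$$u=\tfrac12\big[(\xi-\xi^\circ)+(\beta-\beta^\circ)\big],\qquad v=\tfrac12\big[(\xi-\xi^\circ)-(\beta-\beta^\circ)\big].$$
For any two pairs,
$$\langle y-y',b-b'\rangle=\|u-u'\|^2-\|v-v'\|^2.$$
So the pairs with $v=\phi(u)$ form a maximal monotone operator on $E$ whenever $\phi:E\to E$ is nonexpansive. Furthermore, $\rho-\rho'=(I+M)(u-u')-(I-M)(v-v')$. By Lemma 5.1, monotonically related pairs thus satisfy
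$$\|\rho-\rho'\|\le4\|u-u'\|.\tag{17}$$

The *clearance* of a pair is $\|u\|-\|v\|$. By the triangle inequality, a pair of clearance at least $a$ is monotonically related to every pair with $\|u'\|+\|v'\|\le a$. Pairs of large clearance therefore impose no restriction near the base.

### 5.2 One stage

For $0<\tau\le1$, put $\Gamma(\tau):=(408m^3/\tau)^{2^m}$.

**Lemma 5.2** *Suppose that $h\ge\Gamma(\tau)$ and that every pair of $\mathcal G$ has clearance at least $a>0$. Then the adversary can answer the next $m$ backward steps using at most $m$ extensions, all of type I. Afterwards there is a vector $\Delta\in E$ with $\|\Delta\|\le\Gamma(\tau)$ and $\|T^{-1}\Delta\|\le(m+1)\tau$ such that every pair of $\mathcal G$ satisfies one of the following:*

*(a) $\langle\Delta,\rho\rangle=1$ and $\|v\|\le\|u\|/2$;*

*(b) its clearance is at least $2^{-m-2}a$.*

*Proof* Add the base pair to $\mathcal G$. Call a pair *inner* if $\|u\|<a$ and *outer* otherwise. Put
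$$a_t:=2^{-t-1}a,\qquad\Gamma_0:=1,\qquad\Gamma_{t+1}:=\frac{51\,\Gamma_t^2}{\eta^3\tau}.$$
Then $\Gamma_m\le\tau\Gamma(\tau)$. After $t$ backward steps we maintain three properties of $\mathcal G$.

- **(I1)** The outer pairs are monotonically related to each other and satisfy $\|v\|\le\|u\|-a$.
- **(I2)** Any two inner pairs satisfy $\|v-v'\|\le t\eta\|u-u'\|$, and each satisfies $\|v\|\le t\eta(a-\|u\|)$.
- **(I3)** Some $\Delta_t\in E$ has $\|\Delta_t\|\le\Gamma_t$ and $\|T^{-1}\Delta_t\|\le(t+1)\tau$, and $\langle\Delta_t,\rho\rangle=1$ for all pairs with $\|u\|\le a_t$.

The first two imply that $\mathcal G$ is monotone. For $t=0$ the base is the only inner pair, and we take $\Delta_0=e_0$.

Let $t<m$ and let $(J,z)$ be the next backward step. By Kirszbraun's theorem, there is a $t\eta$-Lipschitz map on $E$ that interpolates the inner pairs and vanishes for $\|u\|\ge a$. There is also a nonexpansive map that interpolates the outer pairs and vanishes for $\|u\|\le a$. Their sum $\phi$ is nonexpansive: for two points on different sides of the sphere $\|u\|=a$, split the segment between them at the sphere.

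By Lemma 2.1, the maximal monotone operator defined by $\phi$ contains a pair $(y,b)$ with $b=P_E(z-Jy)$. Denote its coordinates by $(u,v)$ and its scaled residual by $\rho$. Adding it to $\mathcal G$ would preserve (I1) and (I2). If $\|u\|>a_{t+1}$, we add it, answer $y$, and put $\Delta_{t+1}=\Delta_t$.

Suppose now that $\|u\|\le a_{t+1}$. Among the inner pairs of $\mathcal G$ choose one, marked by a prime, that minimizes $d:=\|u-u'\|$. The base is a candidate, so $d\le\|u\|$ and $\|u'\|\le a_t$. Hence $\langle\Delta_t,\rho'\rangle=1$. If $d=0$, then $(y,b)$ is already in $\mathcal G$; we answer $y$ and keep $\Delta_t$.

If $d>0$, we perturb the pair. Choose a fresh $f$ that is also orthogonal to $z-Jy$ and to $J^*E$. Put
$$\lambda:=\langle f,Jf\rangle>0,\qquad\kappa:=(1+\lambda)^{-1/2}.$$
Make an extension of type I with this $\kappa$ and a vector $g$ specified below. Add to $\mathcal G$ the pair
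$$(\tilde y,\tilde b):=(y+\kappa\eta d\,f,\ b-\lambda\kappa\eta d\,f)$$
and answer $\tilde y$. By the choice of $f$, the projection of $z-J\tilde y$ onto the new $E$ is $\tilde b$, as required. Using $\lambda\kappa^2=1-\kappa^2$, we find
$$\tilde u=u+\tfrac12\kappa^2\eta d\,f,\qquad\tilde v=v+\big(1-\tfrac12\kappa^2\big)\eta d\,f,\qquad\tilde\rho=\rho+\eta d\big(\kappa g+(2\kappa^2-1)f\big).\tag{18}$$

*Verification of (I2).* Every old inner pair, marked by a double prime, has $d\le\|u-u''\|\le\|\tilde u-u''\|$. Therefore
$$\|\tilde v-v''\|\le t\eta\|u-u''\|+\eta d\le(t+1)\eta\|\tilde u-u''\|.$$
Applying this to the base and using $\|\tilde u\|\le2a_{t+1}\le a/2$ gives the second inequality of (I2).

*Verification of (I3).* By (17) and (18), $|\langle\Delta_t,\tilde\rho\rangle-1|\le5d\Gamma_t$. We shall choose a unit vector $\psi$ orthogonal to the scaled residuals of all old inner pairs. We then put $\Delta_{t+1}=\Delta_t+\alpha\psi$, with $\alpha$ determined by $\langle\Delta_{t+1},\tilde\rho\rangle=1$. There are two cases.

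If $\kappa\le\eta\tau/(10\Gamma_t)$, take $g=0$ and $\psi=f$. Then $|\langle\psi,\tilde\rho\rangle|\ge\eta d/2$, so
$$|\alpha|\le10\Gamma_t/\eta,\qquad\|T^{-1}(\alpha\psi)\|=\kappa|\alpha|\le\tau.$$

If $\kappa>\eta\tau/(10\Gamma_t)$, note that there are at most $t+1\le m$ old inner pairs, while $\dim E_0=m+1$. So $\psi$ can be chosen in $E_0$, with $\langle\psi,\rho\rangle\ge0$. Take $g=\eta\psi$. Then $\langle\psi,\tilde\rho\rangle\ge\eta^2\kappa d$, so
$$|\alpha|\le\frac{50\,\Gamma_t^2}{\eta^3\tau},\qquad\|T^{-1}(\alpha\psi)\|=\frac{|\alpha|}h\le\frac{\Gamma_m}h\le\tau.$$

In both cases (I3) holds for $t+1$.

After $m$ steps put $\Delta=\Delta_m$. Comparison with the base shows that inner pairs have $\|v\|\le\|u\|/2$. Those with $\|u\|\le a_m$ satisfy (a). The other inner pairs have clearance at least $a_m/2$, and the outer pairs have clearance at least $a$. □

### 5.3 Passing to the next stage

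The pairs of kind (a) may be very close to the base. One extension of type II gives all of them large clearance, while the first component $y^\circ=T^{-1}\xi^\circ$ of the base hardly moves.

**Lemma 5.3** *Let $Z\ge1$, and suppose that a stage has been played with*
$$\tau=\tau_Z:=\frac1{50m^2Z^2},\qquad a=2^{m+7}Z^2\,\Gamma(\tau_Z).$$
*After one extension of type II with $\|T^{-1}\Delta'\|\le1/(10m)$, there is a new base for which every pair of $\mathcal G$ has clearance at least $Z/2$. The point $y^\circ$ moves by at most $1/(10m)$.*

*Proof* Take $\Delta'=2Z\Delta$. Then $\|T^{-1}\Delta'\|\le4mZ\tau\le1/(10m)$. Let $(\xi^\circ,\beta^\circ)$ be the image of the base before the extension. The new base is the pair with image $(\xi^\circ-Zf,\ \beta^\circ+Zf)$. Its scaled residual is again $e_0$, because $Mf=f$. Since $1/h\le\tau$, the point $y^\circ$ moves by
$$Z\|T^{-1}f\|\le Z\tau+4mZ^2\tau\le\frac1{10m}.$$

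Consider a pair of $\mathcal G$ with old coordinates $(u,v)$ and old scaled residual $\rho$. Put $\gamma:=\langle\Delta,\rho\rangle$. By (15), its new coordinates are
$$\hat u=u+Z\gamma f,\qquad\hat v=v+Z(1-\gamma)f.$$

In case (a) we have $\gamma=1$, and the new clearance is at least $\sqrt{\|u\|^2+Z^2}-\|u\|/2\ge Z/2$.

In case (b), write $\Gamma=\Gamma(\tau)$ and $s=\|u\|+\|v\|$. The old clearance is at least $32Z^2\Gamma$, so $s\ge1$. Applying (17) to the pair and the old base gives $|\gamma|\le\Gamma(1+4\|u\|)\le5\Gamma s$. Hence
$$\|\hat u\|^2-\|\hat v\|^2=\|u\|^2-\|v\|^2+Z^2(2\gamma-1)\ge21Z^2\Gamma s$$
and
$$\|\hat u\|+\|\hat v\|\le s+Z(2|\gamma|+1)\le12Z\Gamma s.$$
The new clearance is the quotient of the two left-hand sides, so it exceeds $Z/2$. □

### 5.4 The quadratic gap

*Proof of Theorem 5.1* Define
$$Z_0:=4,\qquad Z_{j+1}:=2^{m+8}Z_j^2\,\Gamma(\tau_{Z_j}),\qquad h:=Z_m.$$
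For $j=m-1,\dots,0$, apply Lemma 5.2 and then Lemma 5.3 with $Z=Z_j$. This stage requires clearance $a=Z_{j+1}/2$. The requirement is vacuous in the first stage, and Lemma 5.3 supplies it afterwards. Also $h\ge\Gamma(\tau_{Z_j})$, and the budget is respected. If the method stops early, we complete the stages with arbitrary backward steps.

We next bound the norm. Including one last extension made below, $\dim E\le m^2+2m+2\le5m^2$. Take an orthonormal basis of $E_0$, followed by the fresh vectors in their order. In this basis $L_E$ is upper triangular, and its symmetric part is $A^*(I+X^+)A$ by (16). Each column of $A$ has norm $1$, $h$, or at most $h(1+2Z_j\Gamma(\tau_{Z_j}))\le h^2$. So the entries of $L_E$ are at most $3h^4$ in modulus, and
$$\|L\|\le H_m:=15m^2h^4.$$
The recursion gives $\ln Z_{j+1}\le2^{O(m)}\ln Z_j$, so $\ln\ln H_m=O(m^2)$.

Thus at every moment the answers are those of a problem in $\mathcal P_{3m+1}$ with $\|L\|\le H_m$. The maps and the set $\mathcal G$ are not changed by products. Hence the method produces its output $\hat x$ after finitely many calls, at most $m^2$ of which are backward steps.

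After the last stage, $\|y^\circ\|\le1/10$ and all pairs have clearance at least $2$. Take a fresh $f\perp\hat x$, make an extension of type I with $\kappa=1$ and $g=0$, and put $x^*:=y^\circ+f$. The pair $(x^*,-L_Ex^*)$ has image $(\xi^\circ+f,\ \beta^\circ-e_0-f)$. Its coordinates are $u=-e_0/2$ and $v=f+e_0/2$, so $\|u\|+\|v\|<2$. It is therefore monotonically related to all of $\mathcal G$.

Add this pair to $\mathcal G$ and take any completion. Its solution is $x^*$, and
$$\|\hat x-x^*\|\ge|\langle f,\hat x-x^*\rangle|=1>0.99\sqrt{1.01}\ge0.99\,\|x^*\|.\qquad\square$$

**Corollary 5.1** *The worst-case number of calls that a deterministic method needs to guarantee $\|\hat x-x^*\|\le\|x^*\|/2$ on $\mathcal P_r$ is $\Theta(r)$ with the adjoint and $\Theta(r^2)$ without it.*

*Proof* Combine Proposition 2.1, Theorem 4.1, and Theorem 5.1 with $m=\lfloor(r-1)/3\rfloor$. □

*Remark 5.1* (i) The enormous norm is necessary. By Theorem 4.1, a subclass of $\mathcal P_r$ with $\|L\|\le H$ can force $\Omega(r^2)$ calls only if $\ln\ln H=\Omega(r)$.

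(ii) If the total number of calls is at most $m^2$, each fresh vector has to be orthogonal to at most $12m^2$ vectors. In that case the construction also works in every finite dimension above $12m^2$.

### 5.5 Small residuals

**Theorem 5.2** *Consider the problems of $\mathcal P_1$ with $\|L\|\le H$, and the task of finding $\hat x$ with*
$$\operatorname{dist}\big(0,\ L\hat x+C(\hat x)+B(\hat x)\big)\le\|x^*\|.\tag{19}$$
*With the adjoint, $O(1)$ calls suffice. For deterministic adjoint-free methods, $\Theta(\ln\ln H)$ calls are necessary and sufficient as $H\to\infty$.*

*Proof* The upper bounds follow from the last claim of Lemma 2.2, applied to the methods of Proposition 2.1 and Remark 4.1.

For the lower bound, consider a method with at most $m$ calls. Take $E_0=\mathbb Re_0$, $\tau=1/(3(m+1))$ and $h=\Gamma(\tau)$. Play one stage, modified in two ways.

First, take $a=\infty$. All pairs are then inner, $\phi$ is any $t\eta$-Lipschitz interpolant, and the second inequality in (I2) is dropped.

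Second, in (I3) let every pair have its own vector $\Delta$. The vector of a new pair is obtained from that of the nearest old pair by the same update. The vector $\psi$ no longer has to be orthogonal to the old scaled residuals, so in the second case we can take $\psi=\pm e_0$. All estimates are unchanged.

After the stage, every pair of $\mathcal G$ satisfies $1=\langle T^{-1}\Delta,L_Ey+b\rangle$ with $\|T^{-1}\Delta\|\le1/3$. Thus $\|L_Ey+b\|\ge3$.

By Lemma 5.1, every completion lies in $\mathcal P_1$. Here $A=\operatorname{diag}(h,1,\dots,1)$ and $L_E=A^2+hX$, so $\|L\|\le2h^2\le\exp\exp(O(m))$. The base pair is $(0,he_0)$. Monotonicity of $B$ and (16) give
$$\tfrac12\|Ax^*\|^2\le\langle x^*,Lx^*\rangle\le-h\langle x^*,e_0\rangle\le\|Ax^*\|,$$
so $\|x^*\|\le2$. It remains to find a completion in which the left side of (19) is at least $3$.

If $\hat x\notin E$, then $B(\hat x)$ is empty and we are done. Let $\hat x\in E$, and let $\phi$ be a $\frac12$-Lipschitz interpolant of $\mathcal G$. Since $u\mapsto u+\phi(u)$ is bijective, the corresponding operator is single-valued and defined on all of $E$. Let $b$ be its value at $\hat x$. If $(\hat x,b)\in\mathcal G$, take this operator as $B_E$.

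Otherwise, make an extension of type I with $\kappa=1$ and $g=0$, which preserves the bounds above, and add $(\hat x,b+3f)$ to $\mathcal G$. The term $3f$ changes no product $\langle y-y',b-b'\rangle$, so these products are positive for all distinct pairs. As $\mathcal G$ is finite, it has an interpolant with Lipschitz constant below $1$. This gives a single-valued $B_E$, and the residual at $\hat x$ is at least $3$. □

## 6 Relations to other methods

### 6.1 The method of Dong and Yu

One iteration of [2, Algorithm 3.1] uses one backward step, one evaluation of $C$ and two products. Its parameter $\gamma_k$ involves $L^+$ only through $\langle d,L^+d\rangle=\langle d,Ld\rangle$. So it is adjoint-free whenever $J_k$, $S$ and $\mathcal X_k$ are computed from earlier answers and a bound on $\|L\|$.

By Theorem 5.1, no deterministic rule of this kind halves the error on $\mathcal P_r$, $r\ge4$, within $\lfloor(r-1)/3\rfloor^2$ iterations. Variable metrics $S_k$, unlimited memory and additional products do not change this. The order $r^2$ is attained by Algorithm 3.1, which inserts corrections and averaging between the two steps of [2].

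### 6.2 Skew or self-adjoint linear parts

If $L$ is known to be skew or self-adjoint, a product is also an adjoint product up to sign. The upper bound of Proposition 2.1 is then available without the adjoint. The linear part is skew in the primal-dual problems of [2, Sect. 5.4] and in the bilinear games of [6]. The quadratic gap therefore belongs to the general monotone $L$ that [2] admits.

### 6.3 Transpose-free linear algebra

Dereziński, Epperly and Meyer [7] show that solving an orthogonal $n\times n$ system without the transpose takes $\Omega(n)$ products, even with randomization. Their hard matrix is Haar distributed and is not required to be monotone. Halikias, Hochstenbach and Townsend [8] give obstructions for other tasks, such as estimating the norm. Chen et al. [9] determine the transpose-free complexity of normal systems in terms of the condition number and an angular gap in the spectrum.

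These results concern linear algebra problems with a single matrix. In Theorem 5.1, $L$ is strongly monotone and differs from the identity by rank at most $r$. Its minimal polynomial has degree at most $r+1$, so the equation $Lx=z$ can be solved exactly with $r+1$ products. The difficulty arises only from the interaction of $L$ with $B$.

## 7 Conclusions

For strongly monotone inclusions that are well conditioned apart from $r$ singular values of the linear part, dropping the adjoint raises the deterministic oracle complexity of halving the error from $\Theta(r)$ to $\Theta(r^2)$. The loss is never more than a factor of order $\ln\ln\|L\|$, and for a residual criterion this factor is already attained at $r=1$.

Several questions remain. Our examples have $\ln\ln\|L\|=O(r^2)$, whereas Theorem 4.1 forces only $\ln\ln\|L\|=\Omega(r)$, so the exact joint dependence on $r$ and $\|L\|$ is open. The lower bounds use both determinism and oracle access to $B$; they make no claim about randomized methods or about a fixed, explicitly known $B$. Finally, the upper bounds use general kernels, and we have not determined the complexity when only ordinary resolvents are available.
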